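# How far can bounds on heterogeneous treatment effects shrink under informative censoring? Sharp rates when dropout is rougher than survival

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients who leave a study early often have a different prognosis from those who stay. Wang et al. (2025) therefore bound the conditional average treatment effect (CATE). Their bounds have width proportional to the dropout probability $\xi$ at every sample size. Their efficiency theory allows $\xi$ to have a lower smoothness $\beta$ than the smoothness $\eta$ of mean survival. We determine how far the bounds can shrink when $\xi$ really is that rough, and when post-dropout survival is smooth in the covariates and depends on a latent frailty through an unknown function.

Put $\lambda=\eta/(\eta-\beta)$. If the dependence on frailty is analytic with radius $R$, the CATE is point-identified without an instrument or external data, and the shortest valid interval has width
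$$(\log n)^{-\log(R/\xi)/\log\lambda},$$
up to powers of $\log\log n$. For polynomial dependence of degree $k-1$ and $p$ covariates, we prove the lower bound $n^{-1/(2\lambda^k+p/\eta)}$, and a two-stage learner attains it when $2\beta\ge\lambda p$. Both lower bounds hold in randomized trials, for every sufficiently rough dropout mechanism, even a known one.

## 1 Introduction

Under informative dropout, mean survival is the mean observed follow-up plus the time that dropouts live after leaving. The second part is never observed. Wang et al. (2025) cap the expected time after dropout by a sensitivity function $\gamma$ and obtain an interval of width $\gamma\xi$ in each arm. Their SurvB-learner estimates the endpoints, but more data do not narrow the interval. They leave learning $\gamma$ from external data to future work.

In this paper, we ask how much the trial itself reveals. The question arises from their smoothness model (their Assumption 6.2), where a rough $\xi$ is an obstacle that debiasing removes. Roughness is also a source of information, because it means that patients with almost the same prognosis drop out at different rates.

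Comparing such patients gives a slope, namely the remaining lifetime of the *marginal* dropout. This does not give the CATE, since the patients most inclined to leave may differ from the marginal ones. We must extrapolate from dropout rate $\xi$ to dropout rate zero, which requires higher derivatives. We show that all of them are identified, but that $n$ patients reveal only about $\log_\lambda\log n$ of them. The resulting widths are as follows.

| Assumption on lost follow-up, as a function of the dropout rate | Width |
|---|---|
| At most $\gamma$ times the rate (Wang et al.) | $\gamma\xi$, even with infinite data |
| $\kappa$ derivatives, with $\beta<1$ | order $\xi^\kappa$, even with infinite data |
| Analytic with radius $R$ | $(\xi/R)^{\log_\lambda\log n}$, up to powers of $\log\log n$ |
| Polynomial of degree $k$, with $2\beta\ge\lambda p$ | $n^{-1/(2\lambda^k+p/\eta)}$ |

Our **contributions** are the following. (1) We construct perturbations that cancel along a rough dropout curve at arbitrarily many scales, and derive minimax lower bounds from them. (2) We prove a matching stability inequality. (3) We give a learner that attains the logarithmic exponent for all dimensions and all admissible smoothness levels, and the polynomial rates under a condition on the nuisance error.

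## 2 Related work

**Bounds under informative censoring:** Worst-case bounds go back to Peterson (1976). Rubinstein et al. (2024) bound average effects, and Wang et al. (2025) bound the CATE. Minimax theory for the CATE (Kennedy et al., 2024; Hou and Li, 2026) treats fully observed outcomes. ⇒ *These works do not say how fast censoring bounds can collapse.*

**Selection models:** Our frailty model is the threshold model behind marginal treatment effects (Heckman and Vytlacil, 2005). Given an instrument, one can extrapolate in it using polynomials (Brinch et al., 2017) or analyticity (Arellano and Bonhomme, 2017). Without an instrument, Escanciano et al. (2016) and Pan et al. (2024) combine a linear outcome index with a nonlinear selection probability. ⇒ *We have no instrument, no linear index and no additive separability.*

**Identification through roughness:** The idea that a rough regressor identifies a slope despite a smooth confounder is known in spatial statistics (Paciorek, 2010; Datta and Stein, 2025). It corresponds to our case $k=1$. The closest mathematical result is Proposition 1 of Hairer and Pillai (2013). It bounds the derivative of a path with respect to a Hölder-rough driver by a power of the size of the path, and they apply it twice in succession. Our Assumption 3.2 and Lemma 4.1 adapt their definition and inequality to all dimensions and smoothness orders. ⇒ *Our main new step is the converse: the loss from iterating this inequality any number of times is attained.*

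**Research gap:** We know of no minimax rates for identification through roughness when the response is an unknown nonlinear function of the rough variable.

## 3 Problem setup

**Data:** We observe $n$ i.i.d. copies of $(X,A,\tilde T,\Delta)$. Here $X\in\mathcal X=[0,1]^p$ has density $f$, and $A\in\{a_1,a_2\}$ has propensity score $\pi_a$. The survival and censoring times $T,C$ lie in $[0,1]$, with $\tilde T=\min(T,C)$ and $\Delta=1\{C\le T\}$. We assume consistency, unconfoundedness, and $c_*\le f\pi_a\le1/c_*$ for a small constant $c_*>0$.

**Causal estimand:** Let $\tau_a(x)=\mathbb E[T(a)\mid X=x]$. The target is $\tau=\tau_{a_1}(x_0)-\tau_{a_2}(x_0)$ at a fixed interior point $x_0$.

**Key definitions:** Conditionally on $X=x$ and $A=a$, put
$$\xi=\mathbb P(\Delta=1),\qquad \mu^-=\mathbb E[\tilde T],\qquad \gamma^\star=\mathbb E[T-\tilde T\mid\Delta=1].$$
Then $\tau_a=\mu^-+\gamma^\star\xi$. The bounds of Wang et al. follow from $0\le\gamma^\star\le\gamma$.

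We write $\|\cdot\|_s$ for the Hölder norm, which controls the derivatives up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. Fix $R>1$ and $L\ge1$. Let $\mathcal G_\infty$ be the space of functions $G(x,u)$ that are holomorphic in $|u|<R$, real for real $u$, and satisfy
$$\|G\|:=\sup_{|u|<R}\|G(\cdot,u)\|_\eta<\infty.$$
Let $\mathcal G_k$ be the subspace of polynomials in $u$ of degree at most $k$.

**Identifiability:** We add two assumptions to the setting of Wang et al. Fix $k\in\{1,2,\dots,\infty\}$, a noninteger $\beta\in(0,\eta)$, and $\bar\xi\in(0,1)$.

**Assumption 3.1 (Frailty response).** For each arm there is $G_a\in\mathcal G_k$ with $\|G_a\|\le L$ such that
$$\tau_a(x)=G_a(x,0),\qquad \mu^-(x,a)=G_a\big(x,\xi(x,a)\big).$$

To interpret this, give each patient a latent uniform rank $U$. Suppose that the patient leaves when $U\le\xi(x,a)$ and then lives a further $r_a(x,U)$ on average. Both identities hold with $G_a(x,u)=\tau_a(x)-\int_0^u r_a(x,v)\,dv$. The assumption says that irregular dependence on the covariates enters through the threshold $\xi$ only. When $k=1$, post-dropout survival does not depend on frailty.

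**Assumption 3.2 (Rough censoring).** In each arm, $0\le\xi<1$, $\xi(x_0)\le\bar\xi$ and $\|\xi\|_\beta\le L$. Moreover, every cube $Q\subset\mathcal X$ of side $h$ satisfies
$$\inf_{\deg q\le\lfloor\beta\rfloor}\ \sup_Q|\xi-q|\ge c_*h^\beta. \tag{1}$$

Section 7 gives examples with $\xi(x_0)=\bar\xi$, and we take $c_*$ small enough to admit one. Let $\mathcal M_k$ be the set of laws that satisfy all these conditions. The half-width of the shortest fixed-length 95% interval is
$$W_n(k)=\inf\Big\{w:\ \text{some estimator has }\sup_{\mathbb P\in\mathcal M_k}\mathbb P(|\hat\tau-\tau|>w)\le0.05\Big\}.$$
Throughout,
$$\lambda=\frac{\eta}{\eta-\beta},\qquad \rho=\frac{\bar\xi}{R},\qquad \theta=\frac{\log(1/\rho)}{\log\lambda},\qquad \beta_1=\min(\beta,1),\qquad d=\lceil\eta/\beta_1\rceil+1.$$
Implicit constants depend only on the fixed parameters of the model, and $n$ is large.

### 3.1 Why both assumptions are needed

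**Proposition 3.3.**

(a) *Let Assumption 3.1 hold and let $\xi$ be continuous. If $\xi$ is not $\eta$-smooth on any ball in either arm, the CATE is identified. If $\xi(\cdot,a_1)$ is positive and $\eta$-smooth near $x_0$, identification can fail even for $k=1$.*

(b) *Let Assumption 3.2 hold with $\beta<1$. Instead of analyticity, assume that $G_a$ has $\kappa\ge1$ continuous derivatives in $u\in[0,1]$, with $\|\partial_u^jG_a(\cdot,u)\|_\eta\le L$ for $j\le\kappa$. Then the identified set for $\tau_a(x)$ has width at most $2L\,\xi(x,a)^\kappa/\kappa!$. For some observed law with this $\xi$, its width is $\gtrsim(\min_x\xi(x,a))^\kappa$.*

*Proof.* See Appendix A.5. ∎

## 4 Our approach: differentiating along a rough graph

We work in one arm and omit $a$. The data determine $G$ only on the graph of $\xi$. For a difference $P$ of two candidates, write
$$P^{[j]}(x)=\partial_u^jP(x,\xi(x)).$$
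The question is how large $P(x_0,0)$ can be when $P^{[0]}$ is small. The first lemma is a Markov-type inequality, in the spirit of those for fractal sets (Jonsson and Wallin, 1984).

**Lemma 4.1 (One derivative).** *Under Assumption 3.2, there are an integer $J$ and a constant $K$ with the following property. Let $Q\subset\mathcal X$ be a cube of side $h$, and let $I\supset\xi(Q)$ be an interval. Suppose $\|\partial_u^iP(\cdot,u)\|_\eta\le M$ for all $i\le d$ and $u\in I$. Then one of the $J^p$ congruent subcubes $Q'$ of $Q$ satisfies*
$$\sup_Q|P^{[0]}|+h^\beta\sup_Q|P^{[1]}|\le K\Big(\inf_{Q'}|P^{[0]}|+Mh^\eta\Big).$$

*Proof.* See Appendix A.1. ∎

If $|P^{[0]}|\le\varepsilon$, the choice $h^\eta=\varepsilon$ gives $|P^{[1]}|\lesssim\varepsilon^{1/\lambda}$. After $j$ steps, the bound is $\varepsilon^{1/\lambda^j}$. One might hope to do better by treating all derivatives together. The next lemma shows that this is impossible.

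**Lemma 4.2 (Cancellation at many scales).** *Let $\zeta:\mathbb R^p\to\mathbb R$ satisfy $\|\zeta\|_\beta\le B$, and let $0<\delta\le1$. There are functions $g_0\equiv\delta,g_1,g_2,\dots$ such that the polynomials*
$$P_j(x,u)=\sum_{i=0}^j g_i(x)\frac{u^{j-i}}{(j-i)!}$$
*satisfy, for every $j\ge0$,*
$$\|g_j\|_\eta\le K^j,\qquad \sup_x|P_j(x,\zeta(x))|\le K^j\delta^{\lambda^j}.$$
*Here $K$ depends only on $p,\beta,\eta,B$.*

*Proof.* See Appendix A.2. ∎

The coefficients grow at most exponentially in $j$, while the values on the graph decay doubly exponentially. This difference produces the logarithmic rate.

## 5 Lower bounds on the width of intervals for the CATE

Define
$$r_n(\infty)=(\log n)^{-\theta}(\log\log n)^{-2\eta/\beta_1},\qquad r_n(k)=n^{-1/(2\lambda^k+p/\eta)}\quad(k<\infty).$$

**Theorem 5.1.** *Fix $k\in\{1,\dots,\infty\}$, a number $\gamma>0$, and any function $\xi$ satisfying Assumption 3.2 with $\xi(x_0)=\bar\xi$. Then $\mathcal M_k$ contains two laws with the following properties.*

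1. *Both are randomized trials with uniform covariates, censoring strength $\xi$ in each arm, and post-dropout survival at most $\gamma$.*
2. *Their observed samples of size $n$ are within total variation distance $1/4$.*
3. *Their CATEs at $x_0$ differ by at least $c\,r_n(k)$, where $c>0$ does not depend on $n$.*

*Consequently $W_n(k)\gtrsim r_n(k)$. Under the first law, every uniformly valid 95% interval has length at least $c\,r_n(k)$ with probability at least $0.65$.*

*Proof.* See Appendix A.3. ∎

Knowing $\xi$, the propensity score and a valid constant sensitivity function therefore does not improve the rate. Setting $k=0$ in the formula gives $n^{-\eta/(2\eta+p)}$, the oracle root-mean-square rate of Wang et al. Each further degree multiplies the term $2$ in the denominator of the exponent by $\lambda$.

## 6 A two-stage learner that attains the rates

### 6.1 Overview of the learner

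We split the sample in half, treat each arm separately, and subtract the two estimates. Let $e_n=(\log n/n)^{\beta/(2\beta+p)}$.

**Stage 1:** On the first half, estimate $\mu^-$ and $\xi$ by local polynomials, clipping $\hat\xi$ to $[0,1]$. Choose $\hat G\in\mathcal G_k$ with $\|\hat G\|\le L$ that minimizes
$$\sup_x|\hat G(x,\hat\xi(x))-\hat\mu^-(x)|$$
to within $e_n$. If $k=\infty$, return $\hat G(x_0,0)$.

**Stage 2 (finite $k$):** Put
$$\delta=\max\big\{r_n(k),\ e_n^{(1+1/\lambda)/\lambda^k}\big\}.$$
Let $\Omega$ be the cube centered at $x_0$ whose side is $\delta^{1/\eta}$ rounded down to a power of two. Index by $1,\dots,N$ the second-half patients of this arm with $X_i\in\Omega$, and write $\hat\xi_i=\hat\xi(X_i)$. For a large constant $K_0$, choose the weights $\omega$ of least Euclidean norm such that
$$\Big|P(x_0,0)-\frac1N\sum_i\omega_iP(X_i,\hat\xi_i)\Big|\le K_0\delta\|P\|\qquad\text{for all }P\in\mathcal G_k. \tag{2}$$
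If there are none, return $\hat G(x_0,0)$. Otherwise return
$$\hat G(x_0,0)+\frac1N\sum_i\omega_i\Big\{\tilde T_i-\hat G(X_i,\hat\xi_i)-\partial_u\hat G(X_i,\hat\xi_i)(\Delta_i-\hat\xi_i)\Big\}. \tag{3}$$
This stage is an augmented minimax linear estimator (Donoho, 1994; Hirshberg and Wager, 2021), with a first-order correction for the error in $\hat\xi$.

### 6.2 Theoretical properties

**Theorem 6.1.** *The learner gives*
$$W_n(\infty)\lesssim(\log n)^{-\theta}(\log\log n)^{d+\theta},\qquad W_n(k)\lesssim r_n(k)+e_n^{(1+1/\lambda)/\lambda^k}\quad(k<\infty).$$
*If $\xi$, $f$ and $\pi$ are known, the rate $r_n(k)$ is attainable for every finite $k$.*

*Proof.* See Appendix A.4. ∎

**Corollary 6.2 (Sharp rates).** *For every $p$ and every noninteger $\beta<\eta$,*
$$W_n(\infty)=(\log n)^{-\frac{\log(R/\bar\xi)}{\log(\eta/(\eta-\beta))}+o(1)}.$$
*If $2\beta\ge\lambda p$, then $W_n(k)\asymp n^{-1/(2\lambda^k+p/\eta)}$ for every finite $k$.*

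*Proof.* Combine Theorems 5.1 and 6.1. The condition $2\beta\ge\lambda p$ is equivalent to $(1+1/\lambda)\beta/(2\beta+p)\ge1/2$. It gives $e_n^{1+1/\lambda}\le(\log n/n)^{1/2}=o\big(r_n(k)^{\lambda^k}\big)$. ∎

## 7 Example

**Censoring mechanism:** For a large even integer $b$, the Weierstrass function $w(x)=\sum_{i\ge0}b^{-i\beta}\cos(b^ix_1)$ is $\beta$-smooth. To check (1), let $m=\lfloor\beta\rfloor+1$ and take the least $j$ with $(m+1)\pi b^{-j}\le h$. An interval of length $h$ contains $m+1$ consecutive multiples of $\pi b^{-j}$. Consider the $m$-th difference along these points.

It annihilates polynomials of degree below $m$ and all terms with $i>j$. Term $j$ contributes $\pm2^mb^{-j\beta}$. The earlier terms contribute at most $\pi^mb^{-j\beta}/(b^{m-\beta}-1)\le b^{-j\beta}$. Hence $\sup_Q|w-q|\ge b^{-j\beta}/2\gtrsim h^\beta$. Thus $\xi=\bar\xi+t(w-w(x_0))$ satisfies Assumption 3.2 for small $t$ and $c_*$.

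**Rates:** Take $p=1$, $\beta=3/4$ and $\eta=3$, so that $\lambda=4/3$. The oracle rate of Wang et al. is $n^{-3/7}$. The minimax rates for the CATE itself are $n^{-1/3}$, $n^{-9/35}$ and $n^{-27/137}$ for $k=1,2,3$. In the analytic model, no power of $n$ is attainable.

**Conclusion:** Rough dropout can close the gap between censoring bounds without a parametric frailty model, but only at a logarithmic rate, whose exponent we determine. We do not determine the power of $\log\log n$, nor the exact exponent for finite $k$ when $2\beta<\lambda p$ and $\xi$ is unknown. The learner uses the constants of the model, and adaptation and efficient computation remain **future work**.

## Appendix A: Proofs

Cauchy's estimates in $u$ hold for the norm $\|\cdot\|_\eta$, by Cauchy's formula and because Hölder balls are closed under pointwise limits.

Given $\delta\in(0,1]$, put $\varepsilon_j=\delta^{\lambda^j}$ and $h_j=\varepsilon_j^{1/\eta}$. Since $1/\lambda=1-\beta/\eta$ and $h_j$ is nonincreasing,
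$$\varepsilon_{j-1}h_j^\beta=\varepsilon_j,\qquad \varepsilon_{j-i}h_j^{i\beta}\le\varepsilon_j\quad(0\le i\le j). \tag{4}$$

### A.1 Proof of Lemma 4.1

**Step 1: a compact family.** Let $z$ be the center of $Q$, and let $q$ be the Taylor polynomial of $\xi$ at $z$ of degree $\lfloor\beta\rfloor$. On $Q_0=[-\frac12,\frac12]^p$, put
$$\zeta(y)=h^{-\beta}(\xi-q)(z+hy).$$
This function satisfies (1), and $\|\zeta\|_\beta$ is bounded by a constant. The set $\mathcal K$ of all functions with these two properties is compact in the uniform norm, by the Arzelà–Ascoli theorem.

**Step 2: polynomials.** No nonzero polynomial $S(y,v)$ vanishes on the graph of a function $\zeta\in\mathcal K$. Otherwise, choose one of least degree in $v$. That degree is positive, and by minimality $\partial_vS$ is nonzero at a point of the graph over the interior of $Q_0$. The implicit function theorem makes $\zeta$ infinitely differentiable near that point. This contradicts (1) on small cubes.

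Fix a degree $D$ and a norm $|S|$ on polynomials of degree at most $D$. By compactness,
$$\sup_{Q_0}|S(y,\zeta(y))|\ge c|S|\qquad\text{for all }\zeta\in\mathcal K.$$
For $|S|=1$, the functions $S(y,\zeta(y))$ are uniformly equicontinuous. Hence, for a fixed large $J$, the lower bound $c|S|/2$ holds throughout one of the $J^p$ subcubes $Q_0'$. Therefore
$$\sup_{Q_0}|S(\cdot,\zeta)|+\sup_{Q_0}|\partial_vS(\cdot,\zeta)|\lesssim|S|\lesssim\inf_{Q_0'}|S(\cdot,\zeta)|. \tag{5}$$

**Step 3: Taylor expansion.** Let $t_i$ be the Taylor polynomial of $\partial_u^iP(\cdot,\xi(z))$ at $z$, of degree $\lceil\eta\rceil-1$. Put
$$S_0(x,u)=\sum_{i<d}t_i(x)\frac{(u-\xi(z))^i}{i!}.$$
On $Q$ we have $|\xi-\xi(z)|\lesssim h^{\beta_1}$, and $(d-1)\beta_1\ge\eta$. So both $P-S_0$ and $\partial_u(P-S_0)$ are $O(Mh^\eta)$ on the graph over $Q$.

The polynomial $S(y,v)=S_0\big(z+hy,\ q(z+hy)+h^\beta v\big)$ has bounded degree, and $\partial_vS=h^\beta\partial_uS_0$. Applying (5) proves the lemma. ∎

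### A.2 Proof of Lemma 4.2

**Step 1: smoothing.** Let $\ell=\lceil\eta\rceil-1$. Suppose that $F$ is continuous, that $|F|\le M$, and that on every ball of radius $r\in[h,1]$ it is within $Mr^\eta$ of a polynomial of degree at most $\ell$. We claim that some function $F_h$ satisfies
$$\|F_h\|_\eta\lesssim M,\qquad \sup|F-F_h|\lesssim Mh^\eta. \tag{6}$$
This is the argument of Campanato (1964), stopped at scale $h$.

Take a smooth kernel supported in the unit ball that reproduces polynomials of degree $\ell$. Let $F_r$ be the convolution of $F$ with this kernel at scale $r$. Subtracting the approximating polynomial gives, for $h\le r\le r'\le\min(2r,1)$ and $i\le\ell$,
$$|F-F_r|\lesssim Mr^\eta,\qquad |D^{\ell+1}F_r|\lesssim Mr^{\eta-\ell-1},\qquad |D^i(F_r-F_{r'})|\lesssim Mr^{\eta-i}.$$
Summing over dyadic scales gives $|D^i(F_h-F_r)|\lesssim Mr^{\eta-i}$ for all $r\in[h,1]$. The choice $r=1$ bounds the derivatives of $F_h$ up to order $\ell$.

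For $|x-y|\le1$, take $r=\max(h,|x-y|)$. Then
$$|D^\ell F_h(x)-D^\ell F_h(y)|\lesssim Mr^{\eta-\ell}1\{r>h\}+M|x-y|r^{\eta-\ell-1}\lesssim M|x-y|^{\eta-\ell}.$$
This proves (6).

**Step 2: integrate in $u$ and subtract a smooth function of $x$.** Suppose $g_0,\dots,g_{j-1}$ have been constructed, with $K\ge1$. Put
$$H(x,u)=\int_0^uP_{j-1}(x,v)\,dv,\qquad F(x)=H(x,\zeta(x)).$$
Then $\partial_u^iH=P_{j-i}$ for $1\le i\le j$, and $|F|\le e^BK^{j-1}$. The constants below do not depend on $j$, $K$ or $\delta$.

Consider a ball of radius $r\in[h_j,1]$. Let $q$ be the Taylor polynomial of $\zeta$ at its center, so that $|q-\zeta|\le B_1r^\beta$ on the ball. The inequality $\varepsilon_{j-i}r^{i\beta}\le r^\eta$ holds at $r=1$, and at $r=h_j$ by (4). The ratio of its two sides is monotone in $r$, so it holds in between. Expanding $H$ around $u=\zeta(x)$ now gives
$$|H(x,q(x))-F(x)|\le\sum_{i=1}^jK^{j-i}\varepsilon_{j-i}\frac{(B_1r^\beta)^i}{i!}\le e^{B_1}K^{j-1}r^\eta.$$

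On the concentric unit ball, multiplication by $q$ increases the $\eta$-norm by at most a constant factor $B_2$. Hence, on that ball,
$$\|H(\cdot,q(\cdot))\|_\eta\le\sum_{i<j}K^i\frac{B_2^{j-i}}{(j-i)!}\le e^{B_2}K^{j-1}.$$
On the ball of radius $r$, the function $H(\cdot,q(\cdot))$ is therefore within $O(K^{j-1}r^\eta)$ of its Taylor polynomial, and so is $F$.

Apply (6) with $h=h_j$ and $M=O(K^{j-1})$, and set $g_j=-F_{h_j}$. Then $P_j=H+g_j$, and
$$\|g_j\|_\eta\le B_3K^{j-1},\qquad |P_j(x,\zeta(x))|\le B_3K^{j-1}\varepsilon_j.$$
Taking $K=\max(B_3,1)$ closes the induction. ∎

### A.3 Proof of Theorem 5.1

**Step 1: from a perturbation to two trials.** Suppose $P\in\mathcal G_k$ satisfies
$$\|P\|\lesssim1,\qquad n\int_{\mathcal X}(P^{[0]})^2\lesssim1. \tag{7}$$
Let $\gamma_0=\min\{1/(16R),\gamma/2\}$ and
$$G_s(x,u)=\tfrac7{16}-\gamma_0u+sP(x,u).$$
For a small constant $s_0$ and $s\in\{0,s_0\}$, we have $\|G_s\|\le1$. For $u\in[0,1]$, we also have $G_s\in[\frac5{16},\frac{15}{32}]$ and $r_s:=-\partial_uG_s\in[\gamma_0/2,2\gamma_0]$.

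Let $X$ be uniform. Given $X$, draw independently a uniform $U$ and a variable $V\in\{\frac14,\frac12\}$ with mean $G_s(X,\xi(X))$. Set
$$(T,C)=\begin{cases}(V+r_s(X,U),\ V),&U\le\xi(X),\\ (V,\ 1),&U>\xi(X).\end{cases}$$
Then $\tilde T=V$ and $\Delta=1\{U\le\xi(X)\}$. Moreover,
$$\mathbb E[T\mid X]=G_s(X,\xi(X))+\int_0^{\xi(X)}r_s(X,u)\,du=G_s(X,0).$$

Use $s=0$ in arm $a_2$, use either $s=0$ or $s=s_0$ in arm $a_1$, and assign treatment by an independent fair coin. Both laws belong to $\mathcal M_k$, and their CATEs differ by $s_0|P(x_0,0)|$.

The observed laws differ only in the Bernoulli parameter of $V$, which lies in $[\frac14,\frac78]$. By (7), the Kullback–Leibler divergence between the samples is $O(s_0^2)$. For small $s_0$, Pinsker's inequality gives total variation distance at most $1/4$. Under the first law, a valid 95% interval then contains both CATEs with probability at least $1-0.05-0.30=0.65$.

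It remains to find $P$ satisfying (7) with $|P(x_0,0)|\gtrsim r_n(k)$. Fix a smooth function $0\le\psi\le1$, supported in the unit ball, with $\psi(0)=1$.

**Step 2: finite $k$.** Let $\zeta$ be $\xi$ times a smooth cutoff that is supported inside $\mathcal X$ and equals one near $x_0$. Apply Lemma 4.2 with $\delta=r_n(k)$. Expanding around $u=\zeta(x)$ gives, for $j\le k$,
$$g_j(x)=P_j(x,0)=\delta\frac{(-\zeta(x))^j}{j!}+O(\delta^\lambda). \tag{8}$$
Put $P(x,u)=\psi((x-x_0)/h_0)P_k(x,u)$.

The functions $y\mapsto g_j(x_0+h_0y)/\delta$ have bounded supremum by (8). They have bounded top Hölder seminorm because $h_0^\eta=\delta$. By interpolation, their $\eta$-norms are bounded. Multiplying by $\psi$ and scaling back shows that $\|P\|\lesssim1$.

Also $n\int(P^{[0]})^2\lesssim n\delta^{p/\eta+2\lambda^k}=1$. Finally, (8) gives $|P(x_0,0)|\gtrsim\delta$.

**Step 3: the analytic model.** The map
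$$\phi(u)=\frac{R(u-\xi(x_0))}{R^2-\xi(x_0)u} \tag{9}$$
sends $\{|u|<R\}$ onto the unit disk. It vanishes at $\xi(x_0)$, and here $\phi(0)=-\rho$. Set
$$m=\lceil\log_\lambda\log n\rceil,\qquad t=m^{-2},\qquad b=t^{1/\beta_1},\qquad y=(x-x_0)/b.$$

The function $t^{-1}\phi(\xi(x_0+by))$ vanishes at $y=0$, and its $\beta$-norm on $|y|\le2$ is bounded uniformly in $n$. Multiply it by a smooth cutoff supported in $|y|<2$ and equal to one on $|y|\le1$, and call the result $\zeta$. Apply Lemma 4.2 with $\delta=1/e$, and define
$$\tilde P(x,u)=\psi(y)\,m!\,t^mP_m\big(y,\phi(u)/t\big)=\psi(y)\sum_{i=0}^m\frac{m!\,t^i}{(m-i)!}\,g_i(y)\,\phi(u)^{m-i}.$$

As a function of $y$, the $i$-th coefficient in the sum has $\eta$-norm at most $(K/m)^i$. For large $m$, it follows that
$$\|\tilde P\|\lesssim b^{-\eta},\qquad \sup|\tilde P^{[0]}|\le(K/m)^me^{-\lambda^m}\le\frac1n,$$
$$|\tilde P(x_0,0)|\ge\rho^m\Big(e^{-1}-\sum_{i\ge1}\big(K/(m\rho)\big)^i\Big)\ge\frac{\rho^m}4.$$
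Hence $P=b^\eta\tilde P$ satisfies (7), and $|P(x_0,0)|\gtrsim m^{-2\eta/\beta_1}\rho^m\asymp r_n(\infty)$. ∎

### A.4 Proof of Theorem 6.1

**Step 1: the first stage.** Cauchy's formula gives
$$\mu^-(x)=\frac1{2\pi i}\oint_{|z|=(1+R)/2}\frac{G(x,z)}{z-\xi(x)}\,dz,$$
so $\|\mu^-\|_\beta\lesssim1$.

We use the standard uniform rate for local polynomial regression (Stone, 1982). With bounded responses, a design density bounded above and below, and a regression function in a $\beta$-Hölder ball, the uniform error is $O(e_n)$ with probability tending to one, uniformly over the class. We work on this event for both $\hat\mu^-$ and $\hat\xi$.

The true $G$ is a candidate in Stage 1, and all candidates are uniformly Lipschitz in $u\in[0,1]$. Therefore
$$\|G-\hat G\|\le2L,\qquad \sup|(G-\hat G)^{[0]}|\lesssim e_n. \tag{10}$$

**Step 2: the analytic model.** Suppose $\|P\|\le1$ and $\sup|P^{[0]}|\le\varepsilon$, with $\varepsilon$ small. We claim that
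$$|P(x_0,0)|\lesssim(\log1/\varepsilon)^{-\theta}(\log\log1/\varepsilon)^{d+\theta}. \tag{11}$$
Together with (10), this proves the first assertion.

Let $m$ be the largest integer with $\varepsilon^{\lambda^{-m}}\le\rho^m$. With $\phi$ from (9), put $P_*(x,v)=P(x,\phi^{-1}(v))$ and
$$F_j(x,u)=\frac{\partial_v^jP_*(x,\phi(u))}{j!\,m^d}.$$
Let $I=\{u\in[0,1]:|\phi(u)|\le1/m\}$. Choose a cube $Q_*$ centered at $x_0$, of side $cm^{-1/\beta_1}$, such that $\xi(Q_*)\subset I$.

For $|v|\le1/m$, Cauchy's estimate gives $\|\partial_v^lP_*(\cdot,v)\|_\eta\le l!\,(1-1/m)^{-l}$. By the chain rule, every $F_j$ with $j\le m$ satisfies the hypothesis of Lemma 4.1 on $I$, with $M$ independent of $j$ and $m$. Moreover, $\partial_uF_j=(j+1)\phi'F_{j+1}$, and $\phi'$ is bounded below on $[0,1]$. Thus $s_j=\sup_{Q_*}|F_j^{[0]}|$ satisfies
$$s_{j+1}\le K_1h^{-\beta}(s_j+h^\eta)\qquad\text{for all }h\le cm^{-1/\beta_1},$$
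with a constant $K_1\ge1$.

Let $K_2=(2K_1)^{\eta/\beta}$. We show by induction that $s_j\le K_2\varepsilon^{\lambda^{-j}}$ for $j\le m$. This holds for $j=0$. For the inductive step, take $h^\eta=K_2\varepsilon^{\lambda^{-j}}$. This is at most $K_2\rho^m$, so $h$ is admissible for large $m$. We obtain
$$s_{j+1}\le2K_1\big(K_2\varepsilon^{\lambda^{-j}}\big)^{1/\lambda}=K_2\varepsilon^{\lambda^{-j-1}}.$$

The Taylor coefficients of $P_*(x_0,\cdot)$ at zero, up to order $m$, are therefore at most $K_2m^d\rho^m$ in absolute value. All the others are at most one. Since $|\phi(0)|\le\rho$, summing the series gives $|P(x_0,0)|\lesssim m^d\rho^m$.

The definition of $m$ gives $m\lesssim\log\log(1/\varepsilon)$ and $m\lambda^m\gtrsim\log(1/\varepsilon)$. Since $\rho^m=\lambda^{-m\theta}$, (11) follows.

**Step 3: a local inequality for finite $k$.** Round the scales $h_j$ down to powers of two, which changes (4) only by constants. Let $\Omega$ be the cube of side $h_0$ centered at $x_0$. Write $|\cdot|_\Omega$ for the root mean square over $\Omega$.

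For $P\in\mathcal G_k$, partition $\Omega$ into cubes $Q$ of side $h_k$. Let $\sigma_j$ be the root mean square of the numbers $\sup_Q|P^{[j]}|$, so that $|P^{[j]}|_\Omega\le\sigma_j$.

Apply Lemma 4.1 to $\partial_u^jP$ on the cubes of side $h_{k-j}$ that partition $\Omega$. The infimum in that lemma is at most $J^{p/2}$ times the root mean square over the cube. Squaring and averaging gives
$$\sigma_0\lesssim|P^{[0]}|_\Omega+\varepsilon_k\|P\|,\qquad \sigma_{j+1}\lesssim h_{k-j}^{-\beta}\big(\sigma_j+\varepsilon_{k-j}\|P\|\big)\quad(j<k). \tag{12}$$
Put $\Lambda=\sigma_0/\varepsilon_k+\|P\|$. By (4) and induction, $\sigma_j\lesssim\varepsilon_{k-j}\Lambda$ for $j\le k$.

Expanding in $u$ gives $|P(\cdot,0)|_\Omega\le\sum_j\sigma_j\lesssim\delta\Lambda$. Now compare $P(\cdot,0)$ with its Taylor polynomial at $x_0$, and use the equivalence of norms on polynomials of fixed degree. This gives
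$$|P(x_0,0)|\lesssim|P(\cdot,0)|_\Omega+h_0^\eta\|P\|\lesssim\delta\Lambda. \tag{13}$$

**Step 4: known nuisance functions.** Take $\delta=r_n(k)$. By (12) and (13), the functional $(P^{[0]},P)\mapsto P(x_0,0)$ has norm $O(\delta)$ on a subspace of $L^2(\Omega)\times\mathcal G_k$, where $(g,P)$ has norm $|g|_\Omega/\varepsilon_k+\|P\|$. Extend it by the Hahn–Banach theorem. Its first component is represented by a function $\omega$ with $|\omega|_\Omega\lesssim\delta/\varepsilon_k$, and
$$\Big|P(x_0,0)-h_0^{-p}\int_\Omega\omega P^{[0]}\Big|\lesssim\delta\|P\|.$$
The estimator
$$\frac1{nh_0^p}\sum_{i=1}^n1\{X_i\in\Omega,A_i=a\}\frac{\omega(X_i)\tilde T_i}{f(X_i)\pi_a(X_i)}$$
thus has bias $O(\delta)$. Its variance is $O\big(\delta^2/(nh_0^p\varepsilon_k^2)\big)=O(\delta^2)$. Chebyshev's inequality proves the last assertion of the theorem.

**Step 5: estimated nuisance functions.** Take $\delta$ as in Stage 2, so that $\varepsilon_k\ge e_n^{1+1/\lambda}$. Then $h_k^\beta\gtrsim e_n^{1-\lambda^{-2}}$. In particular, $e_n=o(h_k^\beta)$, and $nh_k^p$ grows at least as a positive power of $n$. By Chernoff's bound, with probability tending to one, every cell of side $h_k/J$ in $\Omega$ contains $\asymp nh_k^p$ of the $N$ sample points.

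Write $|\cdot|_N$ for the root mean square over these points. On this event, for every $P\in\mathcal G_k$, we have $|P^{[j]}|_N\lesssim\sigma_j$, and Lemma 4.1 gives $\sigma_0\lesssim|P^{[0]}|_N+\varepsilon_k\|P\|$. By Step 3 and (4),
$$|P(\cdot,\hat\xi)-P^{[0]}|_N\lesssim\sum_{j=1}^k\varepsilon_{k-j}e_n^j\,\Lambda=o(\varepsilon_k)\Lambda.$$
Absorbing this term yields $\Lambda\lesssim|P(\cdot,\hat\xi)|_N/\varepsilon_k+\|P\|$. The argument of Step 4, with $\mathbb R^N$ in place of $L^2(\Omega)$, now shows that (2) has a solution with $|\omega|_N\lesssim\delta/\varepsilon_k$.

Finally, let $P=G-\hat G$. By (10) and Lemma 4.1 with $h^\eta=e_n$, we have $\sup|P^{[1]}|\lesssim e_n^{1/\lambda}$. Condition on the first half of the sample and on all covariates and treatments. The terms in braces in (3) are then independent and bounded, with means
$$P(X_i,\hat\xi_i)+P^{[1]}(X_i)\big(\xi(X_i)-\hat\xi_i\big)+O(e_n^2)=P(X_i,\hat\xi_i)+O(\varepsilon_k).$$
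By (2), the conditional bias of (3) for $G(x_0,0)$ is $O(\delta+|\omega|_N\varepsilon_k)=O(\delta)$. Since $N\asymp n\delta^{p/\eta}$ and $\delta\ge r_n(k)$, its conditional variance is $O\big(\delta^2/(N\varepsilon_k^2)\big)=O(\delta^2)$. Chebyshev's inequality in both arms completes the proof. ∎

### A.5 Proof of Proposition 3.3

For two laws with the same observed distribution, the difference $P$ of their response functions satisfies $P^{[0]}\equiv0$.

Suppose $P^{[j]}\equiv0$ but $P^{[j+1]}(z)\ne0$. For $x,x'$ near $z$, the mean value theorem gives
$$|\xi(x)-\xi(x')|\lesssim\big|\partial_u^jP(x,\xi(x'))\big|=\big|\partial_u^jP(x,\xi(x'))-\partial_u^jP(x',\xi(x'))\big|\lesssim|x-x'|^{\min(\eta,1)}, \tag{14}$$
with constants that may depend on $P$ and $z$.

(a) If $\eta\le1$, then (14) makes $\xi$ $\eta$-smooth near $z$. If $\eta>1$, the implicit function theorem in Hölder classes gives the same conclusion. When $\xi$ is $\eta$-smooth on no ball, it follows that all $P^{[j]}$ vanish, and analyticity gives $P\equiv0$.

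Conversely, suppose $\xi$ is $\eta$-smooth near $x_0$. Take $P(x,u)=\psi((x-x_0)/b)(u-\xi(x))$ with a small fixed $b$. Then $P^{[0]}\equiv0$ and $P(x_0,0)\ne0$, so Step 1 of Appendix A.3 gives the two laws.

(b) Since $\beta<\min(\eta,1)$, inequality (14) contradicts (1). Hence $P^{[j]}\equiv0$ for $j\le\kappa$, and Taylor's theorem gives $|P(x,0)|\le2L\xi(x)^\kappa/\kappa!$.

For the lower bound, let $u_0=\min\xi$, which we may assume positive, and take $P(x,u)=(u_0-u)_+^{\kappa+1}/u_0$. Its derivatives up to order $\kappa$ are bounded by $(\kappa+1)!$ on $[0,1]$. It vanishes on the graph, and $P(x,0)=u_0^\kappa$. The construction in Step 1 of Appendix A.3 then gives two laws in this larger model with the same observed distribution, whose values of $\tau_a$ differ by $s_0u_0^\kappa$. ∎
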